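# A Seeger–Langford bound for unbounded losses: From two moments, to vector-valued losses, to martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Seeger–Langford bound extends to every loss with a finite second moment. Replace the training and test loss distributions by two distributions on a common pair of points, with the same means and variances. Their binary relative entropy then satisfies the usual PAC-Bayes inequality, uniformly in the sample size $n$, at a cost of $\log(n+1)$. No other continuous function of these moments does better, except in this lower-order cost. The parameter-free second-moment bound of Rodríguez-Gálvez, Thobaben, and Skoglund follows by Jensen's inequality, a step that can lose an unbounded factor. We also find the optimal bound for non-negative losses. For losses in $\mathbb R^k$ the cost is $\log\binom{n+k}{k}$, so the estimate of the method of types holds for arbitrary square-integrable vectors. Finally, we give dimension-free and martingale versions. The proofs rest on one deterministic inequality, obtained by complex interpolation.

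## 1. Introduction

A learning algorithm receives a training set $S=(Z_1,\dots,Z_n)$ of i.i.d. samples and draws a hypothesis $W$ from a *posterior* $\mathbb P_W^S$. Given a loss $\ell$, a hypothesis $w$ has *population risk* $\mathscr R(w):=\mathbb E\,\ell(w,Z)$ and *empirical risk* $\widehat{\mathscr R}(w,S):=\frac1n\sum_i\ell(w,Z_i)$. Writing $\mathbb E^S$ for the expectation given $S$, PAC-Bayes bounds relate

$$m:=\mathbb E^S\mathscr R(W),\qquad \hat m:=\mathbb E^S\widehat{\mathscr R}(W,S),\qquad \mathrm D_S:=\mathrm D(\mathbb P_W^S\Vert\mathbb Q_W),$$

where $\mathrm D$ is the relative entropy and the *prior* $\mathbb Q_W$ does not depend on the data.

For losses in $[0,1]$, the Seeger–Langford bound (Langford and Seeger, 2001; Seeger, 2002; Maurer, 2004) says that, with probability at least $1-\beta$, all posteriors satisfy

$$\mathrm d(\hat m\Vert m)\le\frac{\mathrm D_S+\log\frac{\xi(n)}\beta}{n}.\tag{1}$$

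Here $\mathrm d$ is the binary relative entropy and $\xi(n)$ is of order $\sqrt n$. Rodríguez-Gálvez, Thobaben, and Skoglund (2024), henceforth RTS, obtain their uniform Catoni bound and their fast- and mixed-rate bounds by rewriting or relaxing (1).

For unbounded losses, let $\mu_S$ be the law given $S$ of the training loss $\ell(W,Z_I)$, with $I$ a uniform index. Let $\nu_S$ be that of the test loss $\ell(W,Z')$, with $Z'$ a fresh sample. Their means are $\hat m,m$. Denote their raw second moments by $\hat m_2,m_2$ and their variances by $\hat v,v$, and put $\Delta:=m-\hat m$. By an argument unrelated to (1), RTS (Theorem 13) obtain

$$\Delta\le\sqrt{\frac23\,(\hat m_2+2m_2+1)\,\frac{\mathrm D_S+\log\frac{\xi'(n)}\beta}{n}},\qquad \xi'(n):=2en(n+1)^2\log(en),\tag{2}$$

provided that $(\hat m_2+2m_2+1)\mathrm D_S\le n$. The weights $1$ and $2$ come from an inequality of Delyon (2009), through Wang et al. (2015). RTS point out that the raw moment $m_2$ may greatly exceed the variance $v$.

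This raises a question. *Is (2) also a relaxation of some unimprovable inequality, and if so, of which one?* The answer is (1) itself, applied to a suitable pair of binary distributions. For $\Delta\ne0$, define

$$\rho:=\sqrt{(\hat v-v+\Delta^2)^2+4v\Delta^2},\qquad p:=\frac12+\frac{\hat v-v+\Delta^2}{2\rho},\qquad r:=p-\frac{\Delta^2}{\rho}.\tag{3}$$

Nishiyama and Sason (2020) showed that $\mathrm d(r\Vert p)$ is the least relative entropy between two laws with these means and variances. Their finite-sample estimate for it deteriorates with the size of the alphabet, so it does not cover continuous losses.

> **Contribution 1.** In Section 2, we bound the exponential of this quantity, and of its analogue in $\mathbb R^k$, by an average of products with one factor per sample (Lemma 3). For independent samples, this average is a martingale.

Earlier optimality results compare PAC-Bayes bounds obtained from a common proof template (Foong et al., 2021; Hellström and Guedj, 2024). Our converse concerns all valid bounds in terms of these moments.

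> **Contribution 2.** In Section 3, we prove that, with probability at least $1-\beta$,
> $$\mathrm d(r\Vert p)\le\frac{\mathrm D_S+\log\frac{n+1}\beta}{n}$$
> for all $n$ and all posteriors (Theorem 4 and Corollary 5). This implies (2) and replaces raw moments by variances. We also give a refinement for non-negative losses (Theorem 7), and show that the left-hand sides are the largest possible (Theorem 8). The main bound extends to vector-valued losses and has a dimension-free form (Theorem 9).

The argument behind (2) also applies to dependent data, and so does ours.

> **Contribution 3.** In Section 4, we prove a parameter-free version for square-integrable vector martingales, up to the choice of a regularizer (Theorem 10). It replaces Delyon's combination of the two quadratic variations by a smaller, nonlinear one.

Throughout, losses are jointly measurable and $\beta\in(0,1)$. "All posteriors" means all those for which $\mathrm D_S$ and the moments in the statement are finite.

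## 2. The relative entropy between moments

Section 2.1 defines the quantity that takes the place of $\mathrm d(\hat m\Vert m)$ and collects its properties. Section 2.2 proves the inequality on which all our bounds rest.

### 2.1 A review of the least relative entropy under moment constraints

**Definition 1.** Let $\mu,\nu$ be laws on $\mathbb R^k$ with covariances $\Sigma_\mu,\Sigma_\nu$, and let $\Delta$ be the mean of $\nu$ minus the mean of $\mu$. The mixture $t\mu+(1-t)\nu$ has covariance
$$V_t:=t\Sigma_\mu+(1-t)\Sigma_\nu+t(1-t)\Delta\Delta^\top .$$
With $V_t^+$ its pseudoinverse, the *relative entropy between the moments* of $\mu$ and $\nu$ is
$$\mathrm K(\mu\Vert\nu)=\mathrm K(\Delta,\Sigma_\mu,\Sigma_\nu):=\int_0^1(1-t)\,\Delta^\top V_t^+\Delta\,dt .$$

We call a law *standard* if it has mean zero and identity covariance. We write $\mu g$ for the integral of $g$ under $\mu$, and set $\phi(x):=(1,x)\in\mathbb R^{k+1}$ and $e_0:=(1,0,\dots,0)$.

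**Lemma 2.**

*(a) $\mathrm K$ is invariant under invertible affine maps and non-increasing in each covariance. It is jointly convex under mixtures of pairs $(\mu,\nu)$.*

*(b) $\mathrm K(\mu\Vert\nu)\le\mathrm D(\mu\Vert\nu)$, with equality if both laws are supported on a common affinely independent set.*

*(c) If $\nu$ is standard and $A:=\mu(\phi\phi^\top)$, then $\mathrm K(\mu\Vert\nu)=e_0^\top (A\log A)\,e_0$.*

*(d) If $\Sigma_\nu\succ0$ and $\varepsilon>0$, there are laws $\mu',\nu'$ on $k+1$ common points whose first two moments are within $\varepsilon$ of those of $\mu,\nu$, and such that $\mathrm D(\mu'\Vert\nu')\le\mathrm K(\mu\Vert\nu)+\varepsilon$.*

*(e) If $k=1$ and $\Delta\neq0$, two laws on a common pair of points match the moments exactly, and $\mathrm K(\Delta,\hat v,v)=\mathrm d(r\Vert p)$ with $r,p$ as in (3).*

The scalar case is due to Nishiyama and Sason (2020, Theorems 1 and 2). Matrix expressions like (c) appear in the theory of maximal quantum divergences (Matsumoto, 2018) and in the spectral relaxations of Bach (2022, 2026). We claim no novelty for Lemma 2, and prove it in Appendix A for completeness.

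### 2.2 From the relative entropy between moments to products of linear forms

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb C^{k+1}$. Distinct monomials $u^\alpha=u_0^{\alpha_0}\cdots u_k^{\alpha_k}$ are orthogonal in $L^2(\sigma)$. The vector $(|u_j|^2)_j$ is uniform on the simplex, so for $|\alpha|=n$

$$\int|u^\alpha|^2\,d\sigma=\frac{\alpha!}{n!\,T_{n,k}},\qquad\text{where }T_{n,k}:=\binom{n+k}{k}.\tag{4}$$

**Lemma 3.** *Let $x_1,\dots,x_n\in\mathbb R^k$ have empirical law $\mu$, let $\nu$ be standard, and let $F(u):=\prod_{i=1}^n\phi(x_i)^\top u$ for $u\in\mathbb C^{k+1}$. Then*
$$e^{n\mathrm K(\mu\Vert\nu)}\le\max_{\|u\|=1}|F(u)|^2\le T_{n,k}\int|F|^2\,d\sigma .$$

*Proof.* Write $\phi_i:=\phi(x_i)$ and $A:=\frac1n\sum_i\phi_i\phi_i^\top$, and let $J$ be the maximum in the statement. Note that $\phi_i^\top e_0=1$, so $e_0^\top Ae_0=1$ and $J\ge1$. Define $A^z$ and $\log A$ spectrally on the range of $A$, and as zero on its kernel. The function
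$$f(z):=F(A^ze_0)$$
is entire and bounded on the strip $0\le\operatorname{Re}z\le\frac12$. We bound it on the two edges.

If $\operatorname{Re}z=0$, the inequality of arithmetic and geometric means gives
$$|f(z)|^{2/n}\le\frac1n\sum_i|\phi_i^\top A^ze_0|^2=e_0^\top A^{\bar z}AA^{z}e_0=e_0^\top Ae_0=1 .$$
If $\operatorname{Re}z=\frac12$, then $\|A^ze_0\|^2=e_0^\top Ae_0=1$, and so $|f(z)|\le\sqrt J$. Hadamard's three-lines theorem now yields $|f(\theta)|\le J^\theta$ for $\theta\in[0,\frac12]$.

Each $\phi_i$ lies in the range of $A$, so each factor of $f$ equals $1$ at $z=0$. Hence $f(0)=1$ and, by Lemma 2(c),
$$f'(0)=\sum_i\phi_i^\top(\log A)e_0=\sum_ie_0^\top\phi_i\phi_i^\top(\log A)e_0=n\mathrm K(\mu\Vert\nu).$$
The function $f$ is real on the real axis. Comparing the derivatives of $f(\theta)$ and $J^\theta$ at $0$ gives $n\mathrm K(\mu\Vert\nu)\le\log J$.

For the second inequality, $F$ is a homogeneous polynomial of degree $n$. After a unitary change of variables, which preserves $\sigma$, its maximum modulus is attained at $e_0$. The coefficient of $u_0^n$ then has squared modulus $J$. Orthogonality and (4) give $\int|F|^2d\sigma\ge J/T_{n,k}$. ∎

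The second inequality is classical, and is familiar from work on permanents of positive semidefinite matrices (Anari et al., 2017). Differentiating an interpolation inequality at an endpoint is an established way to produce entropies (Hirschman, 1957; Sutter et al., 2017). To our knowledge, the first inequality is new.

## 3. PAC-Bayes bounds for losses with a finite second moment

Section 3.1 proves the general bound, Section 3.2 specializes it to scalar losses, and Section 3.3 shows that it is optimal. We assume only that $\ell$ takes values in $\mathbb R^k$ and that $\mathbb E\|\ell(w,Z)\|^2<\infty$ for each $w$. No uniformity in $w$ is required. We denote the covariance of $\ell(w,Z)$ by $\Sigma(w)$.

### 3.1 The general bound

**Theorem 4.** *For any prior $\mathbb Q_W$, with probability at least $1-\beta$,*
$$\mathrm K(\mu_S\Vert\nu_S)\le\frac{\mathrm D_S+\log\binom{n+k}{k}+\log\frac1\beta}{n}$$
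*for all $n\ge1$ and all posteriors.*

*Proof.* Let $\nu_w$ be the law of $\ell(w,Z)$, let $\mu_w$ be the empirical law of $(\ell(w,Z_i))_{i\le n}$, and put $\mathrm K_n(w):=\mathrm K(\mu_w\Vert\nu_w)$. Define
$$X_i(w):=(\Sigma(w)^+)^{1/2}\big(\ell(w,Z_i)-\mathscr R(w)\big),\qquad L_n(w):=\int\prod_{i=1}^n|\phi(X_i(w))^\top u|^2\,d\sigma(u).$$

For each $w$, the centered losses lie in the range of $\Sigma(w)$ almost surely. By affine invariance on that range, $\mathrm K_n(w)$ equals the value of $\mathrm K$ between the empirical law of the $X_i(w)$ and a standard law. The kernel of $\Sigma(w)$ only adds to $V_t$ a diagonal block orthogonal to $\Delta$. Lemma 3 therefore gives
$$e^{n\mathrm K_n(w)}\le T_{n,k}L_n(w).\tag{5}$$
By Fubini's theorem, almost surely this holds for all $n$ and $\mathbb Q_W$-almost all $w$.

The $X_i(w)$ are independent and centered, with covariance at most $I$. Thus $\mathbb E|\phi(X_i(w))^\top u|^2\le1$ for unit $u$, and $\int L_n\,d\mathbb Q_W$ is a non-negative supermartingale started at $1$. By Ville's inequality, with probability at least $1-\beta$ it never exceeds $1/\beta$. On this event, the Donsker–Varadhan inequality gives
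$$\mathbb E^S\log\big(T_{n,k}L_n(W)\big)\le\mathrm D_S+\log\frac{T_{n,k}}\beta\tag{6}$$
for all $n$ and all posteriors. Finally, $\mu_S$ and $\nu_S$ are the posterior mixtures of $\mu_w$ and $\nu_w$, so Lemma 2(a) gives $\mathrm K(\mu_S\Vert\nu_S)\le\mathbb E^S\mathrm K_n(W)$. Combining this with (5) and (6) proves the claim. ∎

Taking expectations in (5) shows that every law on $\mathbb R^k$ with finite covariance satisfies
$$\mathbb E\,e^{n\mathrm K_n(w)}\le\binom{n+k}{k}.\tag{7}$$
For a law on the vertices of a simplex, $\mathrm K_n(w)$ is the empirical relative entropy by Lemma 2(b), and the right-hand side counts the types on $k+1$ letters. So this estimate of the method of types survives when there are no types to count.

### 3.2 From the general bound to closed forms for scalar losses

Let $k=1$, and denote the dependence-confidence term by
$$\mathfrak C:=\frac1n\Big(\mathrm D_S+\log\frac{n+1}\beta\Big).$$
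Lemma 2(e) turns Theorem 4 into the announced bound.

**Corollary 5 (Seeger–Langford bound for two moments).** *With probability at least $1-\beta$, for all $n$ and all posteriors, either $\Delta=0$ or $\mathrm d(r\Vert p)\le\mathfrak C$, with $r,p$ as in (3).*

For the 0–1 loss, $\mathrm d(r\Vert p)=\mathrm d(\hat m\Vert m)$. For any loss in $[0,1]$, the variances are at most the Bernoulli ones, so $\mathrm d(r\Vert p)\ge\mathrm d(\hat m\Vert m)$ by Lemma 2(a). Thus Corollary 5 contains (1), with $n+1$ in place of $\xi(n)$.

To see that it also contains (2), define the mean
$$\mathfrak m(a,b):=\Big(\int_0^1\frac{2(1-t)\,dt}{ta+(1-t)b}\Big)^{-1}=\frac{(a-b)^2}{2\big(a\log\frac ab-a+b\big)},\qquad\mathfrak m(a,a)=a .$$

**Corollary 6.** *On the event of Theorem 4, for all $n$ and all posteriors,*
$$|\Delta|\le\sqrt{2\,\mathfrak m(\hat m_2,m_2)\,\mathfrak C}\le\sqrt{\tfrac23(\hat m_2+2m_2)\,\mathfrak C},\tag{8}$$
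$$|\Delta|\le\sqrt{\frac{2(\hat v+2v)\,\mathfrak C}{3-\mathfrak C}}\quad\text{if }\mathfrak C<3,\tag{9}$$
$$|\Delta|\le\sqrt{v\,(e^{\mathfrak C}-1)}\quad\text{if }\hat v=0.\tag{10}$$

*Proof.* Assume $\Delta\ne0$ and let $\tau$ have density $2(1-t)$ on $[0,1]$. Then
$$\mathrm K(\mu_S\Vert\nu_S)=\frac{\Delta^2}2\,\mathbb E\frac1{V_\tau},\qquad\mathbb E\tau=\frac13,\qquad\mathbb E\,\tau(1-\tau)=\frac16 .$$
A variance is at most the raw second moment, so $V_t\le t\hat m_2+(1-t)m_2$. This gives the first inequality in (8), and Jensen's inequality gives the second. Applying Jensen's inequality directly to $V_\tau$ gives $\mathrm K\ge3\Delta^2/(2\hat v+4v+\Delta^2)$, which rearranges to (9). If $\hat v=0$, the integral equals $\log(1+\Delta^2/v)$, which gives (10). ∎

The weights in (2) are therefore $\mathbb E\tau$ and $1-\mathbb E\tau$. Even the weaker bound in (8) improves on (2): it has no cut-off, no added $1$, and a smaller logarithm, and it is anytime valid. The Jensen step can lose an unbounded factor, because $\mathfrak m(a,b)\sim a/(2\log\frac ab)$ as $a/b\to\infty$. This is the case in which outliers inflate the empirical second moment. The improved linear combinations of Bercu and Touati (2019) have the same defect, since their empirical term has weight above $1/8$.

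The two matching points may include a negative one. When the loss is known to be non-negative, a second inequality holds at no extra cost.

**Theorem 7 (Non-negative losses).** *Suppose that $\ell\ge0$. On the event of Theorem 4, for all $n$ and all posteriors with $\hat m<m$,*
$$\mathrm K_+:=\max\Big\{\mathrm d(r\Vert p),\ \mathrm d\Big(\frac{\hat m}b\Big\Vert\frac mb\Big)\Big\}\le\mathfrak C,\qquad\text{where }b:=\frac{m_2}m .$$

*Proof.* Only the second term needs an argument. Fix the data and the posterior. For $\lambda>0$, let $q$ be the quadratic that agrees with $e^{-\lambda x}$ at $0$ and is tangent to it at $b$. This choice goes back to Bennett (1962) and Hoeffding (1963).

The interpolation error is $e^{-\lambda x}-q(x)=-\frac16\lambda^3e^{-\lambda\zeta}x(x-b)^2$ for some $\zeta$, so $q(x)\ge e^{-\lambda x}$ for $x\ge0$. The leading coefficient of $q$ is a second divided difference of a convex function, so $q$ is convex. As $q(b)<q(0)=1$, it follows that $q\ge1$ for $x<0$. Hence $q$ is positive on $\mathbb R$, and $q(x)=|c_0+c_1x|^2$ for some $c_0,c_1\in\mathbb C$.

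Let $u:=\big(c_0+c_1\mathscr R(w),\,c_1\sqrt{\Sigma(w)}\big)$. Then $q(\ell(w,Z_i))=|\phi(X_i(w))^\top u|^2$ and $\|u\|^2=\nu_wq$. The second inequality of Lemma 3 holds for all unit vectors at once, so
$$-\lambda\widehat{\mathscr R}(w,S)-\log\nu_wq\le\frac1n\sum_i\log\frac{q(\ell(w,Z_i))}{\nu_wq}\le\frac1n\log\big((n+1)L_n(w)\big).$$
Averaging over the posterior, (6) and Jensen's inequality give $-\lambda\hat m-\log\nu_Sq\le\mathfrak C$.

The law on $\{0,b\}$ with mass $m/b$ at $b$ has the same first two moments as $\nu_S$. Hence $\nu_Sq=1-\frac mb+\frac mbe^{-\lambda b}$. Since $\hat m<m$, the supremum of $-\lambda\hat m-\log\nu_Sq$ over $\lambda>0$ is $\mathrm d(\hat m/b\Vert m/b)$. ∎

The ratio $m_2/m$ thus acts as the range of the loss, and the algebraic consequences of (1) found by RTS carry over. For instance, their mixed-rate bound becomes $m\le\hat m+b\,\mathfrak C+\sqrt{2\hat m\,b\,\mathfrak C}$.

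### 3.3 Can these bounds be improved?

Any non-degenerate configuration of moments can be approached by an algorithm that spends only $n\mathrm K$ nats.

**Theorem 8 (Optimality).** *Fix $n\ge1$, $\varepsilon>0$, and square-integrable laws $\mu,\nu$ on $\mathbb R^k$ with $\Sigma_\nu\succ0$. There are a learning problem with finite sample and hypothesis spaces, a prior, and an algorithm with the following property. For every training set, the first two moments of $\mu_S,\nu_S$ are within $\varepsilon$ of those of $\mu,\nu$, and*
$$\mathrm D_S\le n\big(\mathrm K(\mu\Vert\nu)+\varepsilon\big).$$
*If $\mu,\nu$ are laws on $[0,\infty)$ and $\mu$ has the smaller mean, the same holds with a non-negative loss and with $\mathrm K_+$ in place of $\mathrm K$.*

*Proof.* Take $\mu',\nu'$ from Lemma 2(d) with accuracy $\varepsilon/2$. In the non-negative case, take the pair constructed in Appendix B.1.

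Let $Z$ be uniform on $\{1,\dots,N\}$. A hypothesis is a table $w\in(\operatorname{supp}\nu')^N$, the loss is $\ell(w,z):=w_z$, and the prior is $(\nu')^{\otimes N}$. The algorithm draws the entries independently, from $\mu'$ at the $j\le n$ distinct points of $S$ and from $\nu'$ elsewhere. Then
$$\mathrm D_S=j\,\mathrm D(\mu'\Vert\nu'),\qquad\mu_S=\mu',\qquad\nu_S=\tfrac jN\mu'+\big(1-\tfrac jN\big)\nu' .$$
It remains to take $N$ large. ∎

To spell out the consequence, let $G$ be any lower semicontinuous function of the training and test means and covariances. Suppose that, at some sample size $n$, the bound $G\le\mathrm D_S/n+\delta$ holds with positive probability for every problem, prior, and algorithm. Letting $\varepsilon\to0$ in Theorem 8 gives
$$G\le\mathrm K+\delta$$
wherever the test covariance is non-singular. If the bound is required only for non-negative losses, then $G\le\mathrm K_++\delta$ at all moments of non-negative laws with $\hat m<m$ and $v>0$. Hence only the lower-order term in Theorems 4 and 7 can be improved, whatever the method of proof.

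The variance $v$ includes the randomness of $W$. Appendix B.2 shows that this is necessary: a bound on $\sup_w\operatorname{Var}\ell(w,Z)$ alone yields no bound on $\Delta$ in terms of $\mathrm D_S$.

#### 3.3.1 Costs that do not grow with the sample size or the dimension

For a fixed $n$, the term $\log T_{n,k}$ can be traded for a slight inflation of the covariance. Let $\widehat\Sigma$ and $\Sigma$ be the covariances of $\mu_S$ and $\nu_S$.

**Theorem 9.** *Fix $n$, a matrix $\Lambda\succ0$, and $\theta\in(0,1)$. Each of the following holds for all posteriors with probability at least $1-\beta$:*
$$n\,\mathrm K(\Delta,\widehat\Sigma,\Sigma+\Lambda)\le\mathrm D_S+\log\det(I+\Lambda^{-1}\Sigma)+\log\tfrac1\beta,\tag{11}$$
$$\theta n\,\mathrm K(\Delta,\widehat\Sigma,\Sigma)\le\mathrm D_S+k\log\tfrac1{1-\theta}+\log\tfrac1\beta.\tag{12}$$

The proof is in Appendix B.3. For scalar losses, $\theta=10/11$ gives $\mathrm d(r\Vert p)\le1.1(\mathrm D_S+\log\frac{11}\beta)/n$. The proof also shows that
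$$\mathbb E\,e^{\theta n\mathrm K_n(w)}\le(1-\theta)^{-k}.$$
For a law on the vertices of a simplex, this is the multinomial inequality of R. Agrawal (2020). Here it holds for every law with finite covariance.

#### 3.3.2 Related work

Nishiyama and Sason (2020, Equation 78) combine $\mathrm d(r\Vert p)$ with the method of types on a finite alphabet $\mathcal X$, and obtain the prefactor $(n+1)^{|\mathcal X|-1}$. Inequality (7) reduces it to $n+1$ on any alphabet, finite or not.

The second-moment bounds of Wang et al. (2015), Kuzborskij and Szepesvári (2019), Haddouche and Guedj (2023), and Chugg et al. (2023) use fixed linear combinations of empirical and population terms. Moments centered separately for each hypothesis are covered by applying Theorem 4 to $\ell(w,z)-\mathscr R(w)$. Rodríguez-Gálvez, Rivasplata, Thobaben, and Skoglund (2024) work with truncated risks, and Jang et al. (2023) use the whole empirical law of a bounded loss. Bounds that use such additional statistics fall outside the scope of Theorem 8.

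The closest technique is that of S. Agrawal, Juneja, and Koolen (2021). They control the relative entropy from an empirical law to a moment-constrained class by mixing over dual variables, at a cost of $1+2\log(n+1)$. Their argument could be combined with Lemma 2 to give a version of Corollary 5 with a larger cost. In $\mathbb R^k$, the dual variables range over non-negative quadratics, and that route costs order $k^2\log n$. Lemma 3 shows that squared moduli of complex affine functions suffice, which brings the cost down to at most $k\log(n+1)$.

#### 3.3.3 Implications for certificates and posteriors

Suppose that $\mathbb E\,\ell(w,Z)^2\le B$ for all $w$. Then $v\le B-m^2$, so on the event of Theorem 4 the population risk lies in
$$\big\{x\in[-\sqrt B,\sqrt B]:\ \mathrm K(x-\hat m,\hat v,B-x^2)\le\mathfrak C\big\}.$$
This set is computable from (3), and it is an interval by joint convexity.

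The interval depends on the posterior only through $\hat m$, $\hat m_2$, and $\mathrm D_S$, and it grows with $\mathrm D_S$. Consider a Gibbs posterior with two temperatures,
$$d\mathbb P_\lambda\propto\exp\Big(-\sum_i\big[\lambda_1\ell(w,Z_i)+\lambda_2\ell(w,Z_i)^2\big]\Big)\,d\mathbb Q_W .$$
Every $\mathbb P$ with the same two empirical moments satisfies $\mathrm D(\mathbb P\Vert\mathbb Q_W)=\mathrm D(\mathbb P\Vert\mathbb P_\lambda)+\mathrm D(\mathbb P_\lambda\Vert\mathbb Q_W)$. Thus $\mathbb P_\lambda$ has the best certificate among them. Both temperatures may be chosen after seeing the data.

## 4. Anytime-valid PAC-Bayes bounds for martingales

We now allow dependent data. Let $M_n(w)=\sum_{i\le n}X_i(w)$ be jointly measurable, square-integrable martingales in $\mathbb R^k$ for a common filtration $(\mathscr F_n)$. Their quadratic variations are
$$[M]_n:=\sum_{i\le n}X_iX_i^\top,\qquad\langle M\rangle_n:=\sum_{i\le n}\mathbb E[X_iX_i^\top\mid\mathscr F_{i-1}].$$
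For $B\succeq0$ and $\Gamma\succ0$, define
$$\mathrm H(M,B,\Gamma):=\int_0^1(1-t)\,M^\top\big(tB+(1-t)\Gamma\big)^{-1}M\,dt .$$

**Theorem 10.** *Fix a prior and a matrix $\Lambda\succ0$. With probability at least $1-\beta$, for all $n$ and all posteriors, the posterior averages $M,B,V$ of $M_n,[M]_n,\langle M\rangle_n$ satisfy*
$$\mathrm H(M,B,V+\Lambda)\le\mathrm D_S+\log\det(I+\Lambda^{-1}V)+\log\tfrac1\beta .$$

*Proof.* We first show that, for all $x_1,\dots,x_n\in\mathbb R^k$ and $\Gamma\succ0$,
$$\exp\mathrm H\Big(\sum_ix_i,\sum_ix_ix_i^\top,\Gamma\Big)\le\frac{\det\Gamma}{\pi^k}\int_{\mathbb C^k}\prod_i|1+u^\top x_i|^2\,e^{-u^*\Gamma u}\,du.\tag{13}$$
By a linear change of variables, assume $\Gamma=I$. Apply Lemma 3 to the $N\ge n$ points $\sqrt Nx_1,\dots,\sqrt Nx_n,0,\dots,0$. Their mean is $N^{-1/2}\sum_ix_i$ and their raw second moment is $\sum_ix_ix_i^\top$. So $V_t\preceq t\sum_ix_ix_i^\top+(1-t)I$, and $e^{N\mathrm K}$ is at least the left-hand side of (13).

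Write $\prod_i(1+u^\top x_i)=\sum_\alpha c_\alpha u^\alpha$. By (4), the upper bound in Lemma 3 equals
$$\sum_\alpha|c_\alpha|^2\,\alpha!\,\frac{N^{|\alpha|}(N-|\alpha|)!}{N!}.$$
As $N\to\infty$, this finite sum tends to $\sum_\alpha|c_\alpha|^2\alpha!$, which is the Gaussian integral in (13).

Now define
$$L_n(w):=\frac{\det\Lambda}{\pi^k}\int_{\mathbb C^k}\prod_{i\le n}|1+u^\top X_i(w)|^2\,e^{-u^*(\langle M\rangle_n(w)+\Lambda)u}\,du .$$
With $\Sigma_i:=\mathbb E[X_iX_i^\top\mid\mathscr F_{i-1}]$, we have
$$\mathbb E\big[|1+u^\top X_i|^2\mid\mathscr F_{i-1}\big]=1+u^*\Sigma_iu\le e^{u^*\Sigma_iu}.$$
Hence $\int L_n\,d\mathbb Q_W$ is a non-negative supermartingale started at $1$. By (13),
$$\log L_n\ge\mathrm H(M_n,[M]_n,\langle M\rangle_n+\Lambda)-\log\det(I+\Lambda^{-1}\langle M\rangle_n).$$
As in Theorem 4, the Ville and Donsker–Varadhan inequalities bound the posterior average of the right-hand side by $\mathrm D_S+\log\frac1\beta$. The map $(M,\Gamma)\mapsto M^\top\Gamma^{-1}M$ is jointly convex and $\log\det$ is concave, so Jensen's inequality finishes the proof. ∎

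For $k=1$ and $\Lambda=\frac12$, the theorem reads
$$|M|\le\sqrt{2\,\mathfrak m\big(B,V+\tfrac12\big)\Big(\mathrm D_S+\log\frac{1+2V}\beta\Big)}.$$
Since $2\,\mathfrak m(B,V+\frac12)\le\frac23(B+2V+1)$, this implies the martingale bound of RTS (Appendix B.5) with $1+2V$ in place of $\xi'(n)$, for all $n$ and with no cut-off.

The function $\mathrm H$ has a simple interpretation. For a compensated Poisson count with $j$ jumps and intensity $V$, we have $\mathrm H(j-V,j,V)=j\log\frac jV-j+V$, the exact Poisson rate. The smaller variance proxy does have a price: the log-determinant has coefficient $1$, whereas real Gaussian mixtures give $\frac12$ (de la Peña et al., 2009).

## 5. Conclusion

The Seeger–Langford bound and the second-moment bound of RTS are two consequences of one inequality, up to the logarithmic term. That inequality needs only square-integrable losses, has a closed form, and has the largest left-hand side that means and covariances allow. It extends to vectors at the cost that the method of types charges on a finite alphabet, and it has a counterpart for martingales.

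We have not shown that the lower-order cost is optimal. For $k=1$, the best constant in (7) lies between the Bernoulli value $\xi(n)$ and $n+1$. We do not know whether it equals $\xi(n)$.

## Appendix A. Details of Section 2

**Proof of Lemma 2.** For $t\in(0,1)$, the vector $\Delta$ lies in the range of $V_t$. Therefore
$$\Delta^\top V_t^+\Delta=\sup_{h\in\mathbb R^k}\{2h^\top\Delta-h^\top V_th\}=\sup_{g\text{ affine}}\big\{2(\mu g-\nu g)-t\,\mu g^2-(1-t)\,\nu g^2\big\}.\tag{14}$$
The second equality follows by optimizing the constant term of $g$. Taylor's formula for $a\log a$ also gives
$$\int_0^1\frac{(1-t)(a-b)^2}{ta+(1-t)b}\,dt=a\log\frac ab-a+b.\tag{15}$$

(a) The first supremum in (14) is non-increasing in $V_t$. The second is affine invariant, and is a supremum of functionals that are linear in $(\mu,\nu)$.

(b) Let $a,b$ be the densities of $\mu,\nu$ with respect to $\mu+\nu$. Maximizing pointwise over $g$ bounds (14) by $\int\frac{(a-b)^2}{ta+(1-t)b}\,d(\mu+\nu)$. Integrating with (15) gives $\mathrm D(\mu\Vert\nu)$. On an affinely independent set every function is affine, so equality holds there.

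(c) For $g=c^\top\phi$, the last expression in braces in (14) is $2c^\top(A-I)e_0-c^\top(tA+(1-t)I)c$. Its supremum is $e_0^\top(A-I)^2(tA+(1-t)I)^{-1}e_0$. Applying (15) to each eigenvalue gives $\mathrm K=e_0^\top(A\log A-A+I)e_0$. The claim follows because $e_0^\top Ae_0=1$.

(d) By (a), assume that $\nu$ is standard. Write $A=\sum_{j=0}^k\lambda_j\omega_j\omega_j^\top$ in an orthonormal basis, and suppose first that $e_0^\top\omega_j\ne0$ for all $j$. Define points $x_j$ and weights by
$$\phi(x_j):=\frac{\omega_j}{e_0^\top\omega_j},\qquad\nu'(x_j):=(e_0^\top\omega_j)^2,\qquad\mu'(x_j):=\lambda_j\nu'(x_j).$$
Then $\nu'(\phi\phi^\top)=I$ and $\mu'(\phi\phi^\top)=A$, so both are probability laws with the required moments. Moreover,
$$\mathrm D(\mu'\Vert\nu')=\sum_j(e_0^\top\omega_j)^2\lambda_j\log\lambda_j=\mathrm K(\mu\Vert\nu).$$
In general, rotate the basis slightly so that no $e_0^\top\omega_j$ vanishes, and rescale the resulting matrix so that $e_0^\top Ae_0=1$. The claim follows from the continuity of $A\mapsto A\log A$.

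(e) We also have $\rho^2=(\hat v-v-\Delta^2)^2+4\hat v\Delta^2$. Hence $r,p\in[0,1]$, with $p(1-p)=v\Delta^2/\rho^2$ and $r(1-r)=\hat v\Delta^2/\rho^2$. Put $x_0:=m-p\rho/\Delta$ and $x_1:=x_0+\rho/\Delta$. The laws on $\{x_0,x_1\}$ with masses $r$ and $p$ at $x_1$ have means $\hat m,m$ and variances $\hat v,v$. Now apply (b). ∎

## Appendix B. Details of Section 3

### B.1 The non-negative case of Theorem 8

Let $\mu,\nu$ on $[0,\infty)$ have moments $(\hat m,\hat m_2)$ and $(m,m_2)$, with $\hat m<m$ and $b=m_2/m>m$. We need finitely supported laws on $[0,\infty)$ with nearly these moments and with relative entropy at most $\mathrm K_++\varepsilon$.

Suppose that $\hat m_2\le b\hat m$, and take the points $x_0<x_1$ from the proof of Lemma 2(e). The polynomial $(x-x_0)(x-x_1)$ has mean zero under both laws. Eliminating $x_0+x_1$ from these two equations gives
$$x_0x_1=\frac{m\,(b\hat m-\hat m_2)}{m-\hat m}\ge0 .$$
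Since $x_1\ge m>0$, both points are non-negative. This pair has relative entropy $\mathrm d(r\Vert p)\le\mathrm K_+$.

Suppose instead that $\hat m_2>b\hat m$. Let $\mu_0,\nu_0$ be the laws on $\{0,b\}$ with masses $\hat m/b$ and $m/b$ at $b$. For small $\eta>0$, set
$$y:=\sqrt{(\hat m_2-b\hat m)/\eta},\qquad\mu':=(1-\eta)\mu_0+\eta\delta_y,\qquad\nu':=(1-\eta^2)\nu_0+\eta^2\delta_y .$$
As $\eta\to0$, the moments converge to the required ones, and
$$\mathrm D(\mu'\Vert\nu')=(1-\eta)\big[\mathrm D(\mu_0\Vert\nu_0)-\log(1+\eta)\big]+\eta\log\tfrac1\eta\ \longrightarrow\ \mathrm d\big(\tfrac{\hat m}b\big\Vert\tfrac mb\big)\le\mathrm K_+ .$$

### B.2 A variance bound for each hypothesis is not enough

Fix $n$ and an integer $x\ge2$. Let $Z$ be uniform on $\{1,\dots,N\}$, with $N:=nx^2$. One hypothesis, $w_0$, has zero loss. The others are the $n$-element subsets $w$ of $\{1,\dots,N\}$, with $\ell(w,z):=x\mathbf 1\{z\notin w\}$. Every hypothesis has loss variance at most $x^2n/N=1$.

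The prior gives mass $\frac12$ to $w_0$ and is otherwise uniform. The posterior gives mass $\eta:=1/(n\log N)$ to a subset containing $S$, and the rest to $w_0$. All its training losses are zero, and $\mathrm D_S\le\log2+\eta\log\binom Nn\le1+\log2$. However, its population risk is $\eta x(1-x^{-2})$, which tends to infinity with $x$.

### B.3 Proof of Theorem 9

Let $Y_1,\dots,Y_n$ be i.i.d. and centered, with covariance eigenvalues $\theta_1,\dots,\theta_k\in[0,1)$. Let $\mu$ be their empirical law and let $\nu$ be standard. Lemma 3, the multinomial theorem, and (4) give
$$\mathbb E\,e^{n\mathrm K(\mu\Vert\nu)}\le T_{n,k}\int\Big(|u_0|^2+\sum_{j=1}^k\theta_j|u_j|^2\Big)^nd\sigma=\sum_{|\alpha|=n}\prod_{j=1}^k\theta_j^{\alpha_j}\le\prod_{j=1}^k\frac1{1-\theta_j}.\tag{16}$$
Below, $\Delta_w$ and $\widehat\Sigma_w$ are the gap and the empirical covariance of the hypothesis $w$.

For (11), take $Y_i:=(\Sigma(w)+\Lambda)^{-1/2}(\ell(w,Z_i)-\mathscr R(w))$. Then (16) says that $\mathbb E\,e^{g(w)}\le1$, where
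$$g(w):=n\mathrm K\big(\Delta_w,\widehat\Sigma_w,\Sigma(w)+\Lambda\big)-\log\det\big(I+\Lambda^{-1}\Sigma(w)\big).$$
By the Markov and Donsker–Varadhan inequalities, with probability at least $1-\beta$ all posteriors satisfy $\mathbb E^Sg(W)\le\mathrm D_S+\log\frac1\beta$. For the first term of $g$, apply Lemma 2(a) to the pairs $(\mu_w,\nu_w*\mathcal N(0,\Lambda))$. For the second, use the concavity and monotonicity of $\log\det$, together with $\mathbb E^S\Sigma(W)\preceq\Sigma$.

For (12), take $Y_i:=\sqrt\theta X_i(w)$, with $X_i(w)$ as in Theorem 4. The quantity $\mathrm K(\mu\Vert\nu)$ in (16) is then $\mathrm K(\Delta_w,\widehat\Sigma_w,\Sigma(w)/\theta)$. Replacing $\Sigma(w)$ by $\Sigma(w)/\theta$ turns $V_t$ into a matrix that is at most $V_t/\theta$, so this quantity is at least $\theta\mathrm K_n(w)$. Hence $\mathbb E\,e^{\theta n\mathrm K_n(w)}\le(1-\theta)^{-k}$. The Markov and Donsker–Varadhan inequalities and Lemma 2(a) now give (12). ∎
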